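# On the DNNF Size of Two-Variable Logic: Intermediate Growth for FO² and Undecidability for C²

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fixed first-order sentence has a propositional grounding over each domain of size $n$. We study the size of the smallest DNNF circuit encoding this grounding, without auxiliary variables. For the two-variable fragment FO², this size is known to be exponential in the worst case. We show that there is no dichotomy between polynomial and exponential size: for every $d\ge1$, some FO² sentence has DNNF size between $2^{\Omega(n^{1/d})}$ and $2^{O(n^{1/d}\log^5 n)}$. We then turn to C², the extension of FO² by counting quantifiers. There it is undecidable whether a sentence has polynomial-size DNNF circuits, even under the promise that the alternative is size $2^{\Omega(n)}$. Without the promise the problem is $\Sigma^0_2$-complete, and superpolynomial growth can be arbitrarily slow. Our upper bounds use non-deterministic disjunctions, so the results concern DNNF rather than d-DNNF. Decidability for FO² without counting remains open.

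## 1 Introduction

In knowledge compilation, a theory is translated once into a circuit on which later queries are cheap. Decomposable negation normal form (DNNF) is among the most succinct of the standard target languages. It supports satisfiability, conditioning and forgetting [2, 3].

Meng et al. [1] asked whether the groundings of a fixed FO² sentence have compact representations in DNNF-based languages. They found a sentence that needs size $2^{\Omega(n)}$ over a domain of size $n$, gave a compiler for sentences in Scott normal form, and proposed C² as a next target. This leaves the question of *which* sentences can be compiled compactly.

One would expect a simple answer. Finite satisfiability is decidable for FO² and C² [6], and symmetric weighted model counting takes time polynomial in $n$ for both [4, 5]. In each case, models are described through finitely many types. This suggests that every sentence needs either polynomial or exponential size, and that its types reveal which.

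We show that the first expectation fails for FO², and that both fail for C². Write $s_\Gamma(n)$ for the minimum size of a DNNF encoding the grounding of $\Gamma$ over a domain of size $n$.

**Theorem 1.** *For every integer $d\ge1$ there is an FO² sentence $\Gamma$, without equality, such that*
$$2^{\Omega(n^{1/d})}\le s_\Gamma(n)\le 2^{O(n^{1/d}\log^5 n)}.$$

Thus FO² has infinitely many growth rates strictly between polynomial and exponential.

**Theorem 2.** *From a Diophantine equation one can compute a C² sentence $\Gamma$ with the following properties.*

1. *If the equation has no solution in positive integers, then a DNNF for the grounding of $\Gamma$ can be constructed in time polynomial in $n$.*
2. *If it has such a solution, then $s_\Gamma(n)=2^{\Omega(n)}$.*

*Consequently, no algorithm distinguishes the C² sentences of polynomial DNNF size from those of exponential DNNF size.*

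**Theorem 3.** *The set of C² sentences $\Gamma$ for which $s_\Gamma$ is polynomially bounded is $\Sigma^0_2$-complete. Moreover, for every computable, nondecreasing and unbounded function $g\ge1$, some C² sentence $\Gamma$ satisfies $n^{\omega(1)}\le s_\Gamma(n)\le n^{O(g(n))}$.*

The three results have a common source. Suppose that $\Gamma=\Gamma_0\vee\Gamma_1$, where $\Gamma_0$ is hard to compile and $\Gamma_1$ is easy. A DNNF need not evaluate $\Gamma_0$. Besides the models of $\Gamma_1$, it only has to accept *some* set that contains the models of $\Gamma_0$ and consists of models of $\Gamma$. This set may be defined by counters or hash values that the logic cannot express. We design sentences for which hashing of a prescribed length is optimal up to logarithmic factors, and sentences for which counting is sound exactly when an equation is unsolvable.

Sections 2 and 3 give related work and background. Section 4 develops the tools shared by all proofs. Section 5 proves Theorem 1, and Section 6 proves Theorems 2 and 3.

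## 2 Related Work

The closest work is [1], whose lower bound for FO² uses a reduction from permutation matrices. In database theory, Jha and Suciu [7] characterized the unions of conjunctive queries with small OBDDs. Mengel and Vinall-Smeeth [8] recently showed that non-hierarchical self-join-free conjunctive queries have no small d-DNNFs, which completes an unconditional dichotomy for self-join-free queries. Our results limit how far such classifications can extend for DNNF.

Our lower bounds start from the certificates and rectangles of Bova et al. [9]. The tension between reading a matrix by rows and by columns is a classical source of hardness; see, for example, Sauerhoff [10]. We also use two ideas from other areas. One is the restricted isometry property of random matrices [11], with a standard argument from sparse recovery [12]. The other is the rank method of Haemers [13], in the form used to bound the Sperner capacity of directed cycles [14, 15].

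Two-variable logic becomes undecidable when cardinality comparisons are added to the language [16]. Our sentences contain no such comparisons. It is the circuit that performs them.

## 3 Preliminaries

### 3.1 Logic

The domain is $[n]=\{1,\dots,n\}$. FO² consists of the function-free first-order formulas with only the variables $x$ and $y$, which may be requantified. C² adds quantifiers $\exists^{\ge k}$; we need only $\exists^{\ge2}$. The *grounding* of a sentence has one Boolean variable per ground atom, and its satisfying assignments are the models over $[n]$.

We view a binary predicate $A$ as a 0/1 matrix with rows $A(x,\cdot)$, and write $|A|$ for its number of ones. Exclusive or is written $\oplus$. Logarithms are in base 2. Asymptotic statements refer to all sufficiently large $n$, with constants depending on the sentence. The *density* of a subset of a finite set is its relative size.

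### 3.2 Knowledge Compilation

A DNNF is an acyclic circuit of $\wedge$-gates and $\vee$-gates over literals and constants, in which the children of each $\wedge$-gate mention disjoint sets of variables. Its size is its number of edges. We count leaves as gates, and write $\mathrm{var}(g)$ for the variables below a gate $g$. An OBDD translates into a DNNF with linear overhead, and a disjunction of DNNFs is a DNNF.

In lower bounds we assume that circuits have fan-in two and no constants. For non-constant functions this costs only a constant factor.

A *certificate* is a tree obtained by unfolding the circuit from its output, keeping both children of each $\wedge$-gate and one child of each $\vee$-gate. By decomposability, no variable and no gate occurs twice in it. An assignment is accepted exactly when it satisfies all leaves of some certificate.

## 4 Locked Sentences

In this section we introduce a transformation that forces a small DNNF to keep the variables of most rows together.

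**Definition 4.** Let $\Gamma$ be a sentence over a vocabulary of binary predicates. Introduce a unary predicate $R$ and, for each predicate $A$ of the vocabulary, binary predicates $A^1,\dots,A^4$. Put
$$\mathrm{Lock}=\forall x\forall y\bigwedge_A\Big[\big(A^1(x,y)\oplus A^2(x,y)\leftrightarrow R(x)\big)\wedge\big(A^3(x,y)\oplus A^4(x,y)\leftrightarrow R(x)\big)\Big].$$
The *locked sentence* $\Gamma^*$ is the conjunction of $\mathrm{Lock}$ with the result of replacing each atom $A(u,v)$ of $\Gamma$ by $A^1(u,v)\oplus A^3(u,v)$.

Locking preserves membership in FO² and in C². A model of $\mathrm{Lock}$ is determined by its *key*, consisting of $R$ and the matrices $A^1$, and its *content*, consisting of the matrices $A=A^1\oplus A^3$. Every pair of a key and a content occurs. The model satisfies $\Gamma^*$ exactly when its content satisfies $\Gamma$.

The *cell* $(x,y)$ consists of all variables $A^j(x,y)$. The *block* of $x$ consists of $R(x)$ and the cells $(x,y)$ for $y\in[n]$.

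### 4.1 Upper Bounds from Tests

Call a formula *local* if it is equivalent to a finite disjunction of formulas $\exists z_1\cdots\exists z_c\forall x\,\theta$ with $\theta$ quantifier-free. Here equality and any number of variables are allowed. Local formulas are closed under $\wedge$, $\vee$ and $\exists$.

A *$b$-bit test* is a deterministic procedure, possibly depending on $n$, that visits the pairs $(x,y)$ in lexicographic order. At each pair it reads the content, and at the end it accepts or rejects. It keeps at most $b$ bits of memory besides its position.

**Lemma 5.** *Let $\Gamma=\Gamma_0\vee\Gamma_1$ with $\Gamma_1$ local. Suppose that a $b$-bit test accepts all models of $\Gamma_0$ over $[n]$, and accepts only models of $\Gamma$. Then $s_{\Gamma^*}(n)\le2^{O(b)}n^{O(1)}$.*

*Proof.* One OBDD reads the blocks in order, checks $\mathrm{Lock}$ and runs the test. Its size is $O(2^bn^2)$.

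Next, fix a disjunct $\exists\bar z\forall x\,\theta$ of $\Gamma_1$ and a value of $\bar z$, and let $Z$ be the set of its entries. A further OBDD first reads and stores the bits $R(z)$ for $z\in Z$ and the cells in $Z\times Z$. Then, for each $x\notin Z$ in turn, it reads the block of $x$ and the cells $(z,x)$ with $z\in Z$. Every variable is read once. Since $\theta(\bar z,x)$ depends only on cells in $(Z\cup\{x\})^2$, constant width suffices to check both $\mathrm{Lock}$ and $\forall x\,\theta(\bar z,x)$.

The disjunction of these polynomially many OBDDs encodes $\Gamma^*$. ∎

**Example 6.** Let $\Gamma_0$ say that $B$ is the transpose of $C$, and let $\Gamma_1=\exists x\exists y\,(\neg B(x,y)\wedge C(y,x))$. If $\Gamma_1$ fails and $|B|=|C|$, then $\Gamma_0$ holds. Hence comparing $|B|$ with $|C|$ is a suitable $O(\log n)$-bit test, and $(\Gamma_0\vee\Gamma_1)^*$ has polynomial DNNF size.

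### 4.2 Narrow Certificates

For lower bounds we use the following setup. We fix a smallest DNNF $D$ for $\Gamma^*$ over $[n]$, normalized as in Section 3.2. We let $K\ge3$ be the least integer such that $D$ has at most $2^{K-1}$ gates. Thus $K\le\log s_{\Gamma^*}(n)+O(1)$, and it suffices to bound $K$ from below.

Flipping one variable in a model of $\mathrm{Lock}$ violates $\mathrm{Lock}$. Hence every certificate mentions all variables and determines a single assignment. By decomposability, the variables below a gate $g$ in any certificate containing $g$ are then exactly $\mathrm{var}(g)$.

Let $G$ be a set of gates of a certificate. Deleting the edge above each non-output gate of $G$ cuts the certificate into *pieces*, which we name by their top gates.

**Lemma 7.** *Let $T$ and $T'$ be certificates containing $G$. The partition of the variables among the pieces depends only on $G$. Taking each piece from either $T$ or $T'$ yields a certificate, which we call a hybrid.*

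*Proof.* Two gates of a certificate lie on a common root-to-leaf path exactly when their variable sets intersect. In that case, acyclicity of $D$ determines which is above the other. So the pieces fit together in the same way in $T$ and $T'$. The piece of $g$ contains the variables of $\mathrm{var}(g)$ that lie in no $\mathrm{var}(g')$ with $g'\in G$ strictly below $g$. ∎

A gate $g$ *splits* a block if the block has variables both inside and outside $\mathrm{var}(g)$. A certificate is *narrow* if each of its gates splits fewer than $K$ blocks.

**Lemma 8.** *For every probability distribution on models of $\Gamma$ there is a key such that, with probability at least $1/2$, the assignment with this key and a random content has a narrow certificate.*

*Proof.* Let $\mathcal R_g$ be the set of assignments having a certificate that contains $g$. Suppose that $g$ splits the block of $x$.

Each parity constraint of this block has three variables, one of which is $R(x)$, and these constraints cover the block. So some constraint has one variable $v$ on one side of $\mathrm{var}(g)$ and two on the other. By Lemma 7, we may take the side of $v$ from one member of $\mathcal R_g$ and the other side from another member. The constraint must still hold, so $v$ is constant on $\mathcal R_g$.

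Now fix a content and choose the key uniformly. Each single variable is uniform, and different blocks are independent. If $g$ splits at least $K$ blocks, the assignment therefore lies in $\mathcal R_g$ with probability at most $2^{-K}$. A union bound over the gates shows that, with probability at least $1/2$, all its certificates are narrow. Averaging over the content gives the required key. ∎

Once a key is fixed, we identify assignments with their contents. A hybrid of two certificates with this key has the same key.

For a certificate $T$ and $x\in[n]$, let $T[x]$ be the smallest subtree connecting the leaves in the block of $x$. Distinct elements $x,x'$ *conflict* in $T$ if $T[x]$ and $T[x']$ share a gate.

**Lemma 9.**

1. *A narrow certificate has at most $3Kn$ conflicting pairs.*
2. *A pair that conflicts in a hybrid of $T$ and $T'$ conflicts in $T$ or in $T'$.*
3. *Let $U$ be conflict-free in $T$, and let $g_x$ be the top gate of $T[x]$. For $G=\{g_x:x\in U\}$, the block of each $x\in U$ lies in the piece of $g_x$.*

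*Proof.* The edge above $g$ belongs to $T[x]$ exactly when $g$ splits the block of $x$. Hence $g\in T[x]$ exactly when $g$ or one of its children in $T$ splits that block.

In a narrow certificate, each gate therefore lies in at most $3K$ of the subtrees. Of two intersecting subtrees, one contains the top gate of the other. This gives (1).

Each gate of a hybrid has the same children as in $T$ or as in $T'$, which gives (2). For (3), the subtrees $T[x]$ with $x\in U$ are disjoint, so none of their edges is deleted. ∎

**Lemma 10.** *Let $400KL\le n$, and let $F\subseteq[n]$ have at most $L$ elements. For every nonempty finite family of narrow certificates, some set of $L$ elements outside $F$ is conflict-free in at least a $(3/4)^L$ fraction of the family.*

*Proof.* Fix one certificate. Call an element *heavy* if it conflicts with more than $48K$ others. By Lemma 9(1), at most $n/8$ elements are heavy.

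Pick $L$ elements independently and uniformly. A pick is *bad* if it is heavy, lies in $F$, or equals or conflicts with an earlier pick. If no earlier pick was bad, the number of bad choices is at most $n/8+L+49KL\le n/4$. So no pick is bad with probability at least $(3/4)^L$. Now average over the family. ∎

## 5 Intermediate Sizes for FO²

In this section we prove Theorem 1. The sentence has $d$ levels. In a structure that falsifies it, each level marks some columns, and the marks determine which rows of the next level must differ. Hashing about $\lambda$ bits forces the number of marks to grow by a factor $\lambda$ per level. Since there are only $n$ columns, the threshold is $\lambda\approx n^{1/d}$.

### 5.1 The Sentence

Level $i\in[d]$ has binary predicates $A_i,B_i,C_i$. The predicates $B_1,C_1$ are dummies that keep the notation uniform. Define
$$N_i(y)=\exists x\,\big(A_i(x,y)\oplus A_i(y,y)\big),\qquad E_i(x,y)=B_i(x,y)\oplus C_i(y,x).$$
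Thus $N_i(y)$ says that column $y$ of $A_i$ is not constant.

The positive and negative *marks* of level 1 are
$$M_1^+(y)=N_1(y)\wedge\neg A_1(y,y),\qquad M_1^-(y)=N_1(y)\wedge A_1(y,y).$$
For $i\ge2$ and $\sigma\in\{+,-\}$, put
$$\mathrm{One}_i^\sigma(y)=\exists x\,\big(M_{i-1}^\sigma(x)\wedge A_i(x,y)\big),\qquad \mathrm{Zero}_i^\sigma(y)=\exists x\,\big(M_{i-1}^\sigma(x)\wedge\neg A_i(x,y)\big),$$
$$M_i^+(y)=\mathrm{One}_i^+(y)\wedge\mathrm{Zero}_i^-(y),\qquad M_i^-(y)=\mathrm{Zero}_i^+(y)\wedge\mathrm{One}_i^-(y).$$

A *fault* at level $i\ge2$ is one of the following four sentences.

- **(F1)** $\exists y\bigvee_\sigma\big(\mathrm{One}_i^\sigma(y)\wedge\mathrm{Zero}_i^\sigma(y)\big)$.
- **(F2)** $\exists x\,M_{i-1}^+(x)\wedge\exists x\,M_{i-1}^-(x)\wedge\forall y\,\neg\big(M_i^+(y)\vee M_i^-(y)\big)$.
- **(F3)** $\exists y\,\big(N_i(y)\wedge\forall x\,\neg E_i(x,y)\big)$.
- **(F4)** $\exists x\,\big(\exists y\,E_i(x,y)\wedge\neg N_{i-1}(x)\big)$.

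Let $\mathrm{Fault}$ be the disjunction of all faults, and define the FO² sentence
$$\Theta_d=\mathrm{Clean}\vee\mathrm{Fault},\qquad\text{where }\ \mathrm{Clean}=\bigwedge_{i\in[d]}\forall y\,\neg N_i(y).$$
The sentence of Theorem 1 is $\Theta_d^*$.

If (F1) fails, the rows of $A_i$ indexed by $M_{i-1}^+$ are all equal, and so are those indexed by $M_{i-1}^-$. If both sets are nonempty, let $u_i\in\{-1,0,1\}^n$ be the first row minus the second. Then $M_i^+$ and $M_i^-$ are the positions of the positive and negative entries of $u_i$, and (F2) says that $u_i=0$. If (F3) and (F4) fail, a non-constant column in $A_i$ implies one in $A_{i-1}$.

The sentence $\mathrm{Fault}$ is local. Indeed, the marks are defined by existential formulas, so (F1) is existential, while (F3) and (F4) have the required form. In disjunction with (F1), we may replace (F2) by
$$\exists x\exists x'\big(M_{i-1}^+(x)\wedge M_{i-1}^-(x')\wedge\forall y\,(A_i(x,y)\leftrightarrow A_i(x',y))\big).$$

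### 5.2 Upper Bound

Bisect $[n]$ recursively to obtain a binary tree of intervals with singleton leaves. It has $\nu=2n-1$ nodes, and every element lies in at most $h=\lceil\log n\rceil+1$ of them. For $u\in\{-1,0,1\}^n$, let $\mathrm{mix}(u)$ be the set of nodes that contain both a positive and a negative entry of $u$.

We will attach a linear hash function to each node, so that a nonzero vector with many vanishing hashes has many more mixed nodes. The construction uses the restricted isometry property.

**Theorem 11** ([11, Lemma 5.1 and Theorem 5.2]). *There are constants $c_1,c_2>0$ such that the following holds. Let $\Phi$ be an $r\times\nu$ matrix of independent uniform signs, where $\nu\ge2$, and let $1\le k\le c_1r/\log\nu$. With probability at least $1-2e^{-c_2r}$, every vector $z$ with at most $k$ nonzero entries satisfies*
$$\tfrac12\sqrt r\,\|z\|_2\le\|\Phi z\|_2\le\tfrac32\sqrt r\,\|z\|_2.$$

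**Lemma 12.** *Let $n$ be large and let $\lambda$ be a positive integer. There are integer $m\times n$ matrices $H_I$, one for each node $I$, with $m=O(\lambda\log^3n)$ and entries of absolute value at most $h$, such that every nonzero $u\in\{-1,0,1\}^n$ satisfies*
$$|\mathrm{mix}(u)|\ge\lambda\cdot|\{I:H_Iu=0\}|.$$

*Proof.* Let $\Sigma u\in\mathbb Z^\nu$ list the sums $\sum_{y\in J}u_y$ over all nodes $J$. Put $m=\lceil32h^2\lambda\log\nu/c_1\rceil$. Choose independent random $m\times\nu$ sign matrices $\Phi_I$, and let $H_I=\Phi_I\Sigma$.

For each set of $t\ge1$ nodes, stack their matrices $\Phi_I$ and apply Theorem 11 with $r=mt$ and $k=32h^2\lambda t$. The total failure probability is at most $\sum_{t\ge1}2\nu^te^{-c_2mt}<1$. Fix a choice for which the conclusion holds for every set.

Suppose that $H_Iu=0$ for exactly $t\ge1$ nodes. Then $z=\Sigma u$ lies in the kernel of the corresponding stacked matrix $\Phi$. Write $z=z_0+z_1+\cdots$, where $z_0$ contains the $k$ entries of largest absolute value, $z_1$ the next $k$, and so on. For $j\ge1$ we have $\|z_j\|_2\le\|z_{j-1}\|_1/\sqrt k$. Since $\Phi z_0=-\sum_{j\ge1}\Phi z_j$, we also have $\|z_0\|_2\le3\sum_{j\ge1}\|z_j\|_2$. Consequently,
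$$\|z\|_2\le4\|z\|_1/\sqrt k\le4h\|u\|_1/\sqrt k.$$

Let $b=|\mathrm{mix}(u)|$. Mixed nodes are internal, and their ancestors are mixed. So there are exactly $b+1$ maximal unmixed nodes, and they partition $[n]$. No cancellation occurs within any of them. By Cauchy–Schwarz,
$$\|u\|_1\le\sqrt{b+1}\,\|z\|_2\le4h\sqrt{(b+1)/k}\;\|u\|_1.$$
Hence $b+1\ge k/(16h^2)=2\lambda t$, and so $b\ge\lambda t$. ∎

**Proposition 13.** $s_{\Theta_d^*}(n)\le2^{O(n^{1/d}\log^5n)}$.

*Proof.* Apply Lemma 12 with $\lambda=\lceil n^{1/d}\rceil$. Our test checks two conditions.

1. For every level $i$ and node $I$, the value $H_IA_i(x,\cdot)$ is the same for all $x\in I$.
2. The rows of $A_1$ have the same value under $H_{[n]}$ as the diagonal of $A_1$.

For each level and each of the at most $h$ nodes containing the current row, the test stores the hash of the node's first row and the partial hash of the current row. It also accumulates the hash of the diagonal. This takes $O(hm\log n)=O(n^{1/d}\log^5n)$ bits. Every clean content passes.

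Suppose that a content passes but falsifies $\Theta_d$. It is not clean and has no fault. By (F3) and (F4), the matrix $A_1$ has a non-constant column. So some row of $A_1$ minus the diagonal is a nonzero vector $v$, and $H_{[n]}v=0$. Lemma 12 gives $|\mathrm{mix}(v)|\ge\lambda$.

Let $u_1$ be $+1$ on $M_1^+$, $-1$ on $M_1^-$ and zero elsewhere. It agrees with $v$ wherever $v$ is nonzero, so $|\mathrm{mix}(u_1)|\ge\lambda$.

Assume inductively that $|\mathrm{mix}(u_{i-1})|\ge\lambda^{i-1}$, where $2\le i\le d$. Then both signs occur at level $i-1$. Since (F1) and (F2) fail, $u_i$ is defined and nonzero. Each $I\in\mathrm{mix}(u_{i-1})$ contains a positive and a negative mark, whose rows in $A_i$ differ by $u_i$. Condition 1 gives $H_Iu_i=0$. Hence $|\mathrm{mix}(u_i)|\ge\lambda^i$ by Lemma 12.

We obtain $|\mathrm{mix}(u_d)|\ge n$, but the tree has only $n-1$ internal nodes. So the test accepts only models of $\Theta_d$, and Lemma 5 applies. ∎

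### 5.3 Lower Bound

We now make a small circuit accept a content that is neither clean nor faulty. We build this content one level at a time. Isolating $L$ marked rows costs about $KL$ bits, and about $KL$ columns then suffice to find two settings of the next level that can be exchanged.

**Proposition 14.** $s_{\Theta_d^*}(n)\ge2^{\Omega(n^{1/d})}$.

*Proof.* Use the setup of Section 4.2, and suppose for a contradiction that $200(4K)^d\le n$. Put $L_i=2(4K)^i$.

A *setting* of a level is a pair $\pi=(\beta,B)$, with $\beta\in\{0,1\}^n$ and $B\in\{0,1\}^{n\times n}$. It gives the level the three matrices $A(x,y)=\beta_y$, $B$, and $C=B^{\mathsf T}$. If every level is given by a setting, the content is clean. Fix the key that Lemma 8 provides for independent uniform settings.

For $i=0,\dots,d$ we construct the following data:

- fixed matrices for levels $1,\dots,i$;
- disjoint sets $U_i^+,U_i^-$ whose union $U_i$ has at most $L_i$ elements;
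- a set $\Omega_i$ of tuples of settings for levels $i+1,\dots,d$, of density at least $4^{-L_i}$.

They will satisfy two conditions.

**(a)** For each $\gamma\in\Omega_i$, the content formed by the fixed matrices and $\gamma$ has a narrow certificate $T_\gamma$. If $i<d$, then $U_i$ is conflict-free in $T_\gamma$.

**(b)** If $i\ge1$, then $U_i^+$ and $U_i^-$ are the marks of level $i$. Their union is nonempty and is the set of non-constant columns of $A_i$. There is no fault at levels $2,\dots,i$.

*When the construction stops.* Suppose that $i=d$, or that $i\ge1$ and one of $U_i^+,U_i^-$ is empty. Take any $\gamma\in\Omega_i$. The resulting content is accepted by (a), and it is not clean by (b). At each level $j>i$, all rows of $A_j$ are equal and $E_j$ is empty. So there are no marks at level $j$, and (F1), (F3) and (F4) fail. Also (F2) fails, because level $j-1$ lacks marks of at least one sign. The content thus falsifies $\Theta_d$, a contradiction.

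It therefore suffices to start the construction, and to continue it whenever $i<d$ and both $U_i^+$ and $U_i^-$ are nonempty.

*Start.* Choose a narrow certificate for each tuple of settings that has one. By Lemma 10 with $L=2$, some pair of elements is conflict-free for a set of tuples of density at least $\frac12(3/4)^2\ge4^{-2}$. Let $\Omega_0$ be this set, and put one element of the pair in each of $U_0^+$ and $U_0^-$.

*Step 1: isolating the marked rows.* Put $L=L_{i+1}=4KL_i$. For $x\in U_i$, let $g_x$ be the top gate of $T_\gamma[x]$. There are at most $2^{KL_i}$ possibilities for $(g_x)_{x\in U_i}$. Keep only the tuples $\gamma$ that yield the most frequent one, and let $G$ be the corresponding set of gates. Let $F$ consist of the elements whose blocks are split by some gate of $G$. Then $|F|\le KL_i\le L$.

*Step 2: choosing columns.* If $i+1<d$, then $400KL\le200(4K)^d\le n$. Lemma 10 gives a set $S$ of $L$ elements outside $F$ that is conflict-free for a $(3/4)^L$ fraction of the remaining tuples. Keep only these tuples. If $i+1=d$, let $S$ be any $L$ elements outside $F$; they exist because $2L\le n$.

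In both cases the remaining set $\Omega$ has density
$$\eta\ge2^{-(K+2)L_i}(3/4)^L\ge2\cdot2^{-L/2}(3/4)^L\ge2\cdot2^{-L}.$$
Here we used $(K+2)L_i+1\le2KL_i=L/2$.

*Step 3: finding two settings.* Choose $z^+\in U_i^+$ and $z^-\in U_i^-$. For a setting $\pi=(\beta,B)$ and $W\subseteq S$, let $\pi^W$ arise by flipping $\beta_y$, $B(z^+,y)$ and $B(z^-,y)$ for all $y\in W$.

Write tuples as $(\pi,\gamma)$, where $\pi$ is the setting of level $i+1$. The flips partition the tuples into orbits of size $2^L$. Choose $\pi$, $\gamma$ and $W$ uniformly. The probability that both $(\pi,\gamma)$ and $(\pi^W,\gamma)$ lie in $\Omega$ is the mean square of the density of $\Omega$ in an orbit, so it is at least $\eta^2$. The case $W=\emptyset$ contributes $\eta2^{-L}\le\eta^2/2$.

We can therefore fix $\pi$ and a nonempty $W$ such that
$$\Omega_{i+1}=\{\gamma:(\pi,\gamma)\in\Omega\text{ and }(\pi^W,\gamma)\in\Omega\}$$
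has density at least $\eta^2/2\ge4^{-L}$.

*Step 4: forming hybrids.* For $\gamma\in\Omega_{i+1}$, cut $T_{(\pi,\gamma)}$ and $T_{(\pi^W,\gamma)}$ at $G$. Take the pieces of the gates $g_x$ with $x\in U_i^+$ from the first certificate, and all other pieces from the second.

The hybrid is narrow. If $i+1<d$, then $S$ is conflict-free in it by Lemma 9(2). Only level $i+1$ differs between the two contents. Each entry of this level comes from $\pi$ or from $\pi^W$, according to a partition that depends only on $G$. So the resulting matrices do not depend on $\gamma$, and we fix them as level $i+1$.

By Lemma 9(3), the rows of $A_{i+1}$ indexed by $U_i^+$ equal $\beta$. Those indexed by $U_i^-$ equal $\beta$ flipped on $W$. All columns outside $W$ are constant. Hence $W$ is exactly the set of non-constant columns, and the marks of level $i+1$ partition $W$. Let $U_{i+1}^+$ and $U_{i+1}^-$ be these marks. Since $W\subseteq S$, condition (a) holds.

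It remains to exclude faults at level $i+1$ when $i\ge1$. The description of the rows excludes (F1) and (F2).

The formula $E_{i+1}(x,y)$ can hold only if $x\in\{z^+,z^-\}$ and $y\in W$. Both $z^+$ and $z^-$ are non-constant columns of $A_i$, which excludes (F4).

Finally, let $y\in W$. Since $y\notin F$, its block lies in one piece. So $C_{i+1}(y,z^+)$ and $C_{i+1}(y,z^-)$ come from the same setting. In contrast, $B_{i+1}(z^+,y)$ and $B_{i+1}(z^-,y)$ come from different settings. Exactly one of $E_{i+1}(z^+,y)$ and $E_{i+1}(z^-,y)$ therefore holds, which excludes (F3). This establishes (b).

The contradiction shows that $200(4K)^d>n$, so $K=\Omega(n^{1/d})$. ∎

Propositions 13 and 14 prove Theorem 1.

**Remark 15.** Passing to Scott normal form preserves model counts, but it can greatly increase DNNF size. The usual translation of $\Theta_d^*$ introduces a predicate defined to be equivalent to $N_1(y)$. Condition this predicate to be false everywhere, and forget all variables except those of $R$ and level 1. Neither operation increases DNNF size by more than a constant factor [2], and the result encodes $\Theta_1^*$. Hence the translated sentence needs size $2^{\Omega(n)}$ for every $d$.

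## 6 Undecidability for C²

In this section we prove Theorems 2 and 3. We construct a sentence for which the counting test of Example 6 is sound if a given equation has no solution. If it has a solution, every DNNF turns out to be exponential. We rely on the Davis–Putnam–Robinson–Matiyasevich theorem.

**Theorem 16** (see [17]). *From an index of a recursively enumerable $j$-ary relation on the positive integers, one can compute an integer polynomial in variables $a_1,\dots,a_k$ whose zeros in positive integers project onto that relation in the first $j$ coordinates. In particular, solvability in positive integers is undecidable.*

From now on, a *solution* is a solution in positive integers. We write equations as $p(a_1,\dots,a_k)=q(a_1,\dots,a_k)$. Both sides are nonempty sums of monomials with coefficient one and positive degree, repetitions are allowed, and every variable occurs. To reach this form, move negative terms across, add $a_1+\dots+a_k$ to both sides, and multiply by $a_1$.

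### 6.1 Encoding an Equation

Build a tree with root $\rho$. For each occurrence of a monomial $a_{j_1}\cdots a_{j_t}$, attach to the root a path of $t$ new nodes with labels $j_1,\dots,j_t$. Write $\ell(w)$ for the label of $w$. A leaf has sign $+$ if its monomial comes from $p$, and sign $-$ if it comes from $q$.

The *channels* are the non-root nodes and one further symbol $0$. Each channel $e$ has binary predicates $B_e$ and $C_e$, which define two sorts of *errors* in row $x$ and column $y$:
$$e^+(x,y)=B_e(x,y)\wedge\neg C_e(y,x),\qquad e^-(x,y)=\neg B_e(x,y)\wedge C_e(y,x).$$
The variable $a_j$ will be represented by the size of the set of rows
$$X_j(x)=\exists y\bigvee_{w:\,\ell(w)=j}w^+(x,y).$$

For a node $v$, a column has *kind $v$* if the following conditions hold.

- **(K1)** If $v\ne\rho$, it has exactly one $v^-$ error.
- **(K2)** For each child $w$ of $v$, it has at least one $w^+$ error, and it has a $w^+$ error in every row of $X_{\ell(w)}$.
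- **(K3)** If $v$ is a leaf of sign $\sigma$, it has exactly one $0^\sigma$ error.
- **(K4)** It has no errors of any other sort.

These conditions form a C² formula $\mathrm{Kind}_v(y)$. By (K1) and (K4), a column has at most one kind. Define
$$\Psi=(\text{there is no error})\ \vee\ \exists y\Big(\text{column }y\text{ has an error}\wedge\bigwedge_v\neg\mathrm{Kind}_v(y)\Big).$$

The second disjunct is local. Indeed, $\neg\mathrm{Kind}_v(y)$ is a disjunction of existential formulas and of formulas saying that column $y$ has no error of a given sort.

**Lemma 17.** *Suppose that a content falsifies $\Psi$ and satisfies $|B_e|=|C_e|$ for every channel $e$. Then every kind occurs, and $(|X_1|,\dots,|X_k|)$ is a solution.*

*Proof.* Each channel has equally many positive and negative errors. Let $t_v$ be the number of columns of kind $v$, and put $a_j=|X_j|$. Every column with an error has a kind, so counting the errors of a channel $w$ with parent $v$ gives
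$$t_w=a_{\ell(w)}\,t_v.$$
There is an error, so some $t_v$ is positive, and hence $t_\rho>0$. If $t_v>0$ and $w$ is a child of $v$, then (K2) gives $a_{\ell(w)}>0$, so $t_w>0$. Thus all $t_v$ and all $a_j$ are positive.

For a leaf $v$, the number $t_v$ is $t_\rho$ times the value of its monomial. Counting the errors of channel $0$ gives $t_\rho\,p(a)=t_\rho\,q(a)$. ∎

*Proof of Theorem 2(1).* Take $\Gamma=\Psi^*$, and suppose that there is no solution. The $O(\log n)$-bit test that checks $|B_e|=|C_e|$ for every $e$ accepts all error-free contents. By Lemma 17, it accepts only models of $\Psi$. The construction of Lemma 5 now runs in polynomial time. ∎

### 6.2 Lower Bound from a Solution

Fix a solution $a$, and let $r=p(a)=q(a)$. Then $r\ge a_j$ for all $j$. Choose a set $Z$ of size $r$ and subsets $Z_j\subseteq Z$ of size $a_j$. A *state* assigns a bit to each pair $(e,x)$, where $e$ is a channel and $x\in Z$.

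A *move of kind $v$* makes the following changes to a state, and no others.

- If $v\ne\rho$, it clears one set bit of channel $v$.
- For each child $w$ of $v$, it sets all bits $(w,x)$ with $x\in Z_{\ell(w)}$. These bits must previously be clear.
- If $v$ is a positive leaf, it sets one clear bit of channel $0$. If $v$ is a negative leaf, it clears one set bit of channel $0$.

**Lemma 18.** *There is a directed cycle of moves through at least two distinct states, with no state repeated.*

*Proof.* Start from the zero state and make a move of kind $\rho$. To *empty* a node $w$, repeat the following while channel $w$ has a set bit: make a move of kind $w$, and then empty the child of $w$ if it has one.

Empty all children of the root, beginning with those that come from $p$. Each path makes as many leaf moves as the value of its monomial. So all $r$ bits of channel $0$ are first set and then cleared, and we return to the zero state. Every move changes the state, so this closed walk contains the required cycle. ∎

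Fix such a cycle. Let $\mathcal S$ be the set of all states and put $\nu=|\mathcal S|$, which does not depend on $n$. The next lemma is the rank bound for directed cycles [13, 14, 15]; we include its short proof.

**Lemma 19.** *Let $O$ be a finite set, and let $\mathcal F\subseteq\mathcal S^O$ have density greater than $(1-1/\nu)^{|O|}$. Then there are distinct $f,f'\in\mathcal F$ such that, for every $y\in O$, either $f'(y)=f(y)$ or $f(y)\to f'(y)$ is an edge of the cycle.*

*Proof.* Let $P$ be the $\nu\times\nu$ matrix with $1$ on the diagonal, $-1$ on the edges of the cycle and $0$ elsewhere. The indicator vector of the cycle is in its kernel. Hence the tensor power $P^{\otimes O}$ has rank at most $(\nu-1)^{|O|}$. If no such pair exists, its submatrix indexed by $\mathcal F$ is the identity, so $|\mathcal F|\le(\nu-1)^{|O|}$. ∎

*Proof of Theorem 2(2).* Use the setup of Section 4.2 for $\Psi^*$. We may assume that $K\le n/12$ and $n\ge4r$.

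An error-free content is determined by the tuple $\mathbf B=(B_e)_e$, since each $C_e$ is the transpose of $B_e$. Fix the key given by Lemma 8 for the uniform distribution on these tuples.

Every certificate contains a gate with between one third and two thirds of all variables below it. We can therefore fix such a gate $g$, and a set $\Omega$ of tuples of density at least $2^{-K}$, such that each member of $\Omega$ has a narrow certificate containing $g$.

Let $I$ consist of the elements whose blocks lie inside $\mathrm{var}(g)$, and $O$ of those whose blocks lie outside it. All blocks have the same size, so $|I|,|O|\ge n/3-K\ge n/4$. For $\mathbf B,\mathbf B'\in\Omega$, write $\mathbf B'/\mathbf B$ for the hybrid that takes the piece of $g$ from $\mathbf B'$ and the rest from $\mathbf B$. The circuit accepts it.

Choose $Z\subseteq I$. A tuple $\mathbf B$ gives each column $y\in O$ the state $(B_e(x,y))_{e,\,x\in Z}$. Suppose that $2^{-K}>(1-1/\nu)^{n/4}$. Fix the entries outside $Z\times O$ so that the density of $\Omega$ does not decrease. Lemma 19 then gives distinct $\mathbf B,\mathbf B'\in\Omega$ that agree outside $Z\times O$, such that in each column $y\in O$ the state either stays the same or makes a move from $\mathbf B$ to $\mathbf B'$.

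Consider $\mathbf B'/\mathbf B$. For $(x,y)\in Z\times O$, the entry $B_e(x,y)$ comes from $\mathbf B'$ and the entry $C_e(y,x)$ comes from $\mathbf B$. Hence positive errors occur exactly where a move sets a bit, and negative errors exactly where a move clears one. There are no errors outside $Z\times O$.

In particular, $X_j\subseteq Z_j$ for all $j$. A column that makes a move of kind $v$ thus satisfies (K1)–(K4) for $v$. At least one column makes a move, so the hybrid falsifies $\Psi$, a contradiction. Therefore $2^{-K}\le(1-1/\nu)^{n/4}$, and $K=\Omega(n)$. ∎

The last assertion of Theorem 2 follows from Theorem 16.

### 6.3 Arbitrarily Slow Growth

We now modify the sentence so that a circuit can cheaply rule out all solutions with small $a_1$. Add binary predicates $B_\tau$ and $C_\tau$, and say that there is a *tag* at $(x,y)$ if $B_\tau(x,y)\oplus C_\tau(y,x)$. Errors and kinds still refer only to the old channels.

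Let $\Psi'$ be the disjunction of the following four C² sentences.

1. There are no errors and no tags.
2. Some column with an error has no kind.
3. Some row in $X_1$ does not have exactly one tag.
4. Some row outside $X_1$ has a tag.

The last three are local. Let $\kappa(n)$ be the largest value of $a_1$ in a solution $a\in[n]^k$, or $0$ if there is none.

**Proposition 20.** *The sentence $\Gamma=(\Psi')^*$ satisfies $s_\Gamma(n)\le n^{O(1+\kappa(n))}$. If every positive integer is the first coordinate of a solution, then $s_\Gamma(n)=n^{\omega(1)}$.*

*Proof.* For the upper bound, choose a prime $Q$ with $n<Q\le2n$, and put $\delta_x=\sum_y\big(B_\tau(x,y)-C_\tau(y,x)\big)$. The test checks that $|B_e|=|C_e|$ for all old channels, and that
$$\sum_{x\in[n]}\delta_x\,x^j\equiv0\pmod Q\qquad\text{for }0\le j<\kappa(n).$$
These sums are linear in the entries, so $O((1+\kappa(n))\log n)$ bits suffice. Every content without errors and tags passes.

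Suppose that a content passes and falsifies $\Psi'$. It has an error or a tag. All its tags lie in rows of $X_1$, so it has an error in either case. Lemma 17 gives $1\le|X_1|\le\kappa(n)$. Moreover, $\delta_x=\pm1$ on $X_1$ and $\delta_x=0$ elsewhere. This contradicts the invertibility of Vandermonde matrices modulo $Q$. Lemma 5 now gives the bound.

For the lower bound, fix a positive integer $c$ and a solution for each value $a_1\le2c+2$. Suppose that $K\le c\log n$, with $n$ large in terms of these choices. Obtain $g$, $I$, $O$ and $\Omega$ as in Section 6.2, now using contents without errors and tags. The density of $\Omega$ is at least $n^{-c}$.

Fix $y_0\in O$. For $U\subseteq I$, let $\mathbf B^U$ arise from $\mathbf B$ by flipping $B_\tau(x,y_0)$ for all $x\in U$. Call $\mathbf B\in\Omega$ *isolated* if $\mathbf B^U\notin\Omega$ whenever $1\le|U|\le2c+2$. The sets $\{\mathbf B^U:|U|=c+1\}$ are disjoint for distinct isolated tuples. So the isolated tuples have density at most $\binom{|I|}{c+1}^{-1}\le n^{-c}/2$.

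Hence there is a set $U$ with $1\le|U|\le2c+2$ for which $\{\mathbf B\in\Omega:\mathbf B^U\in\Omega\}$ has density $n^{-O(1)}$. Pass to a subfamily on which $|B_e|$ is constant for each old channel $e$. Its density is still $n^{-O(1)}$.

Take the solution with $a_1=|U|$, and choose $Z\subseteq I$ with $Z_1=U$. For large $n$, the density exceeds $(1-1/\nu)^{n/4}$. As before, Lemma 19 gives distinct $\mathbf B,\mathbf B'$ in the subfamily that differ only by moves in the old channels on $Z\times O$.

Consider the accepted hybrid $(\mathbf B')^U/\mathbf B$. It has an error, and every column with an error has the kind of its move. Its tags are exactly at $U\times\{y_0\}$. For each old channel, its matrix $B_e$ is that of $\mathbf B'$ and its matrix $C_e$ is that of $\mathbf B$, so $|B_e|=|C_e|$. By Lemma 17 every kind occurs, and therefore $X_1=Z_1=U$. All four disjuncts of $\Psi'$ fail, a contradiction. ∎

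*Proof of Theorem 3.* The value $s_\Gamma(n)$ is computable from $\Gamma$ and $n$. So the condition $\exists c\,\forall n:\ s_\Gamma(n)\le(n+1)^c$ is in $\Sigma^0_2$.

Deciding whether a recursively enumerable set $W$ is finite is $\Sigma^0_2$-complete [18]. By Theorem 16, we can compute an equation whose solutions have exactly the first coordinates $\{j\ge1:|W|\ge j\}$. If $W$ is finite, then $\kappa$ is bounded and Proposition 20 gives polynomial size. If $W$ is infinite, it gives superpolynomial size.

For the second assertion, apply Theorem 16 to the relation $\{(a_1,a_2):a_1\le g(a_2)\}$. Every positive integer occurs as $a_1$, since $g$ is unbounded. Also $\kappa(n)\le g(n)$, since $g$ is nondecreasing. Proposition 20 gives both bounds. ∎

## 7 Conclusion and Discussion

We showed that the DNNF sizes of FO² groundings include infinitely many growth rates between polynomial and exponential. For C², polynomial compilability is undecidable, and superpolynomial growth can be arbitrarily slow. In both cases the small circuits compute quantities that do not appear in the sentence. Remark 15 shows that a compiler which begins with Scott normal form can lose these savings.

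We could not determine whether polynomial compilability is decidable for FO² itself. The reduction of Theorem 2 uses counting only to say "at most one" in (K1) and (K3), but Lemma 17 depends on these conditions. We also do not know whether some FO² sentence has superpolynomial DNNF size bounded by $2^{n^{o(1)}}$.

Another question concerns determinism. Our lower bounds hold for d-DNNF, structured DNNF and OBDD, since these are special cases of DNNF. Our upper bounds are disjunctions of overlapping OBDDs with different variable orders. They leave open the possibility of a decidable dichotomy for the deterministic circuits produced in [1].

## References

[1] Q. Meng, J. Pu, H. Niu, Y. Wang, Y. Wang and O. Kuželka. On knowledge compilation for two-variable first-order logic. *SAT*, 2026. arXiv:2605.11796.

[2] A. Darwiche. Decomposable negation normal form. *J. ACM* 48, 2001.

[3] A. Darwiche and P. Marquis. A knowledge compilation map. *JAIR* 17, 2002.

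[4] P. Beame, G. Van den Broeck, E. Gribkoff and D. Suciu. Symmetric weighted first-order model counting. *PODS*, 2015.

[5] O. Kuželka. Weighted first-order model counting in the two-variable fragment with counting quantifiers. *JAIR* 70, 2021.

[6] E. Grädel, M. Otto and E. Rosen. Two-variable logic with counting is decidable. *LICS*, 1997.

[7] A. Jha and D. Suciu. Knowledge compilation meets database theory: compiling queries to decision diagrams. *Theory Comput. Syst.* 52, 2013.

[8] S. Mengel and H. Vinall-Smeeth. New compilation lower bounds for lineages. arXiv:2612.18629, 2026.

[9] S. Bova, F. Capelli, S. Mengel and F. Slivovsky. Knowledge compilation meets communication complexity. *IJCAI*, 2016.

[10] M. Sauerhoff. Approximation of Boolean functions by combinatorial rectangles. *Theor. Comput. Sci.* 301, 2003.

[11] R. Baraniuk, M. Davenport, R. DeVore and M. Wakin. A simple proof of the restricted isometry property for random matrices. *Constr. Approx.* 28, 2008.

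[12] E. Candès, J. Romberg and T. Tao. Stable signal recovery from incomplete and inaccurate measurements. *Comm. Pure Appl. Math.* 59, 2006.

[13] W. Haemers. On some problems of Lovász concerning the Shannon capacity of a graph. *IEEE Trans. Inf. Theory* 25, 1979.

[14] A. R. Calderbank, P. Frankl, R. L. Graham, W.-C. W. Li and L. A. Shepp. The Sperner capacity of linear and nonlinear codes for the cyclic triangle. *J. Algebraic Combin.* 2, 1993.

[15] A. Blokhuis. On the Sperner capacity of the cyclic triangle. *J. Algebraic Combin.* 2, 1993.

[16] E. Grädel, M. Otto and E. Rosen. Undecidability results on two-variable logics. *Arch. Math. Logic* 38, 1999.

[17] M. Davis. Hilbert's tenth problem is unsolvable. *Amer. Math. Monthly* 80, 1973.

[18] R. I. Soare. *Recursively Enumerable Sets and Degrees*. Springer, 1987.
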